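# Do two potentials suffice for the Stochastic Gradient Bandit threshold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry, Johnson, Vary, Pike-Burke and Rebeschini [1] proved that the *Stochastic Gradient Bandit* (SGB) policy has a learning-rate threshold near the gap $\Delta$ in two-armed problems. Smaller rates give logarithmic regret, while larger rates can give polynomial regret. We give a short, self-contained proof of both sides of this result, using one potential function for each. The main simplification is on the polynomial side, where a single submartingale replaces the binomial estimates, the ballot theorem and the search for an extremal reward sequence. The new argument also removes the loss of $\varepsilon$ in the exponent and all logarithmic factors, and the resulting order is exact. On the logarithmic side, we recover the original bound with the same constants.

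## 1 Introduction

Consider $K\ge2$ arms, with reward distributions $\nu_1,\dots,\nu_K$ on $[-1,1]$ and means $\mu_1,\dots,\mu_K$. In round $t$, a policy uses its past observations to form probabilities $(p_{k,t})_{k\le K}$, draws an arm $A_t$ from them, and observes a fresh sample $r_t$ from $\nu_{A_t}$. In every instance studied here, arm 1 is optimal and all other arms have mean $\mu_1-\Delta$, where $\Delta\in(0,1)$. The *regret* after $T$ rounds is therefore

$$
\mathcal R_T=\Delta\sum_{t=1}^T\mathbb E[q_t],\qquad\text{where } p_t:=p_{1,t}\ \text{ and }\ q_t:=1-p_t. \tag{1}
$$

**Notation** We write $\mathbb E_t$ for the expectation given the first $t-1$ rounds, and $(u)_+=\max\{u,0\}$. The law $\mathrm{Rad}(\Delta)$ puts mass $(1\pm\Delta)/2$ on $\pm1$, and $\delta_0$ is the point mass at $0$. The symbols $\mathcal O$, $\Omega$ and $\asymp$ refer to $T\to\infty$ with the other parameters fixed, and $\widetilde\Omega$ also hides powers of $\log T$. The *drift* of a process $(Z_t)$ is $\mathbb E_t[Z_{t+1}]-Z_t$.

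### 1.1 Motivation and related work

SGB [2, Section 2.8] is softmax policy gradient applied to a bandit. Mei et al. studied its convergence for small constant learning rates [3], and then for arbitrary ones [4]. The main result of Baudry et al. [1], formed by their Theorems 1 and 2, shows that its regret nevertheless changes order near $\eta=\Delta$. The two halves of their proof differ greatly in length. The upper bound is a short drift computation. The lower bound occupies their Appendix C and rests on five lemmas and a corollary.

Later work has mostly addressed more than two arms. Lattimore [5] analyses a diffusion approximation. He transfers the two-armed upper bound of [1] to that model by the same argument, and proves a lower bound for a different, many-armed instance. Lattimore [6] and Jia and Ouyang [7] obtain $K$-armed upper bounds from Lyapunov functions. We know of no proof of the polynomial lower bound of [1] other than the original one.

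Our tools have clear precedents. The odds against the best arm, and the three drift estimates of Lemma 1, come from the proof of [1, Theorem 1]. Walton and Denisov [8] had used the inverse probability of the best arm to analyse a related policy. Fractional powers of probability ratios appear in [7], where they serve to prove almost sure convergence. The particular power we choose comes from the classical exponential martingale of gambler's ruin, due to de Moivre and generalized by Wald [9]. Using submartingales to show that a process has long excursions goes back to Lamperti [10]; see also [11].

### 1.2 The SGB policy and its odds

SGB has a learning rate $\eta>0$, starts from $\theta_{k,1}=0$ for all $k$, and sets

$$
p_{k,t}=\frac{e^{\theta_{k,t}}}{\sum_{j}e^{\theta_{j,t}}},\qquad
\theta_{k,t+1}=\theta_{k,t}+\eta\, r_t\big(\mathbb 1(A_t=k)-p_{k,t}\big).
$$

We only need two settings: either $K=2$, or $\nu_2=\dots=\nu_K=\delta_0$. In both, the parameters of the sub-optimal arms stay equal to each other. The $K$ parameters always sum to zero, so $\theta_{k,t}=-\theta_{1,t}/(K-1)$ for $k\ge2$. The *odds* $x_t:=q_t/p_t$ therefore satisfy

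$$
x_1=K-1,\qquad x_{t+1}=x_t\,e^{-hY_t},\qquad\text{with } h:=\frac{K\eta}{K-1},\quad Y_t:=r_t\big(\mathbb 1(A_t=1)-p_t\big). \tag{2}
$$

Since $|Y_t|\le1$, the variable $\log x_t$ is bounded for each $t$, and all expectations below are finite.

**Lemma 1** (Drifts of the odds). *Let $\psi:=e^h-1-h$. In both settings, for every $\eta>0$ and $t\ge1$,*

$$
\mathbb E_t[\log x_{t+1}]-\log x_t=-h\Delta\,p_tq_t, \tag{3}
$$

$$
\mathbb E_t[x_{t+1}]-x_t\le(\psi-h\Delta)\,q_t^2, \tag{4}
$$

$$
\mathbb E_t[1/x_{t+1}]-1/x_t\le(\psi+h\Delta)\,p_t^2. \tag{5}
$$

*Proof.* Conditioning on whether $A_t=1$ gives $\mathbb E_t[Y_t]=\Delta p_tq_t$, which proves (3). It also gives $\mathbb E_t[Y_t^2]\le p_tq_t^2+q_tp_t^2=p_tq_t$. By the exponential series, $e^{hy}\le1+hy+\psi y^2$ for $|y|\le1$, so

$$
\mathbb E_t[e^{\mp hY_t}]-1\le(\psi\mp h\Delta)\,p_tq_t .
$$

Multiply by $q_t/p_t$ to get (4), and by $p_t/q_t$ to get (5). $\square$

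### 1.3 Outline and contributions

Section 2 proves the two sides of the threshold with the potentials in Table 1. For $K=2$, the first condition in the table holds whenever $\eta\le\Delta e^{-2\Delta}$, and $\lambda_\Delta=\Delta+\mathcal O(\Delta^3)$ as $\Delta\to0$. The two results together thus locate the threshold at $\Delta$ to first order.

| Regime | Logarithmic (Thm. 1) | Polynomial (Thm. 2) |
|---|---|---|
| Learning rate | $\eta C_\eta<\Delta$ | $\alpha:=\lambda_\Delta/\eta<1$ |
| Potential | $ax+\log x+b/x$ | $\big(x^\alpha-\frac\alpha\Delta\lvert\log x\rvert-e^{\alpha h}\big)_+$ |
| Bound in [1] | $\frac{\log T}{2\eta}+\mathcal O(1)$, explicit | $\widetilde\Omega(T^{1-(1+\varepsilon)\alpha})$ for all $\varepsilon>0$ |
| Bound here | identical | $\Omega(T^{1-\alpha})$ |

Table 1: The two regimes and their potentials.

Our main contribution is the proof of Theorem 2. Neither proof uses any outside result. Appendix A, which is not needed for either theorem, shows that the order $T^{1-\alpha}$ is exact.

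## 2 Proving the two regret regimes

### 2.1 Logarithmic regret below the threshold

**Theorem 1** (Theorem 1 of [1]). *Let $K=2$ and $C_\eta:=2\sum_{n\ge0}\frac{(2\eta)^n}{(n+2)!}\le e^{2\eta}$. If $\eta C_\eta<\Delta$, then on every instance with rewards in $[-1,1]$ and gap $\Delta$,*

$$
\mathcal R_T\le\frac{\log(1+4\eta\Delta T)}{2\eta}+\frac{\Delta}{2\eta(\Delta-\eta C_\eta)} .
$$

*Proof.* Here $h=2\eta$ and $\psi=h\eta C_\eta<h\Delta$. Define

$$
V(x):=ax+\log x+\frac bx,\qquad a:=\frac{h\Delta}{h\Delta-\psi},\qquad b:=\frac1{1+2h\Delta T}.
$$

By Lemma 1, the drift of $V(x_t)$ is at most

$$
-h\Delta q_t^2-h\Delta p_tq_t+2h\Delta b=-h\Delta q_t+2h\Delta b .
$$

We have $V(x_1)=a+b$. Also $V\ge1+\log b$, because $b/x\ge1+\log(b/x)$. Taking expectations and summing over $t\le T$ gives

$$
h\mathcal R_T\le a+b-(1+\log b)+2h\Delta bT=a+\log(1+2h\Delta T).
$$

Dividing by $h=2\eta$ proves the claim. $\square$

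**Comparison with the original proof** The argument in [1] is already short, and ours is a condensed form of it. There, the regret is split according to $q_t=p_tq_t+q_t^2$ and the two parts are bounded separately, one of them through Jensen's inequality. The potential $V$ merges these steps into one telescoping sum.

### 2.2 Polynomial regret above the threshold

**Theorem 2** (Theorem 2 of [1], sharpened). *Let $K\ge2$, $\nu_1=\mathrm{Rad}(\Delta)$ and $\nu_2=\dots=\nu_K=\delta_0$. If*

$$
\eta>\lambda_\Delta:=\frac{K-1}{K}\log\frac{1+\Delta}{1-\Delta},
$$

*then $\mathcal R_T=\Omega\big(T^{1-\lambda_\Delta/\eta}\big)$.*

The idea is to compare two moments of the odds. For $\alpha=\lambda_\Delta/\eta$, the process $x_t^\alpha$ is so close to a martingale that $\mathbb E[x_t^\alpha\mathbb 1(x_t>1)]$ stays bounded away from zero. On the other hand, by (4), $\mathbb E[x_t]$ can only grow when regret is incurred.

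*Proof.* Put $L:=\log\frac{1+\Delta}{1-\Delta}$ and $\alpha:=\lambda_\Delta/\eta=L/h\in(0,1)$. For $r\sim\mathrm{Rad}(\Delta)$,

$$
\mathbb E[e^{-Lr}]=\frac{1-\Delta}2+\frac{1+\Delta}2=1. \tag{6}
$$

Define

$$
g(x):=x^\alpha-\frac\alpha\Delta\,|\log x|-e^{L},\qquad M_t:=\big(g(x_t)\big)_+ .
$$

**Step 1: $(M_t)$ is a submartingale.** If $M_t=0$, then $\mathbb E_t[M_{t+1}]\ge M_t$ trivially. Suppose $M_t>0$. Then $x_t^\alpha>e^L$, that is, $x_t>e^h$. By (2), both $x_t$ and $x_{t+1}$ exceed $1$, so the absolute value in $g$ can be dropped at both points.

The odds change only when arm 1 is pulled, and then $x_t^\alpha$ is multiplied by

$$
e^{-Lr_tq_t}=e^{-Lr_t}\,e^{Lr_tp_t}\ge e^{-Lr_t}(1-Lp_t).
$$

Such a pull has probability $p_t$. Using (6), and then $p_tx_t^\alpha\le p_tx_t=q_t$, we get

$$
\mathbb E_t[x_{t+1}^\alpha]-x_t^\alpha\ \ge\ -Lp_t^2x_t^\alpha\ \ge\ -Lp_tq_t .
$$

By (3), the drift of $-\frac\alpha\Delta\log x_t$ is exactly $+Lp_tq_t$. Hence $\mathbb E_t[M_{t+1}]\ge\mathbb E_t[g(x_{t+1})]\ge g(x_t)=M_t$.

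**Step 2: its mean becomes positive.** For any $n$, with positive probability the first $n$ rounds all select arm 1 and return $-1$. On this event $q_t\ge1/2$ throughout, so $x_{n+1}\ge e^{hn/2}$. Since $g(x)\to\infty$ as $x\to\infty$, we can fix $n$, independently of $T$, such that $c:=\mathbb E[M_{n+1}]>0$. By Step 1, $\mathbb E[M_t]\ge c$ for all $t>n$.

**Step 3: the regret controls its mean.** If $M_t>0$, then $M_t\le x_t^\alpha$ and $2q_t\ge1$. As $u^\alpha\le1+u$ for all $u\ge0$, in every case

$$
\frac{M_t}{T^\alpha}\le2q_t+\frac{x_t}T. \tag{7}
$$

By (4), the drift of $x_t$ is at most $\psi q_t$. Thus (1) gives $\mathbb E[x_t]\le K-1+\psi\mathcal R_T/\Delta$ for $t\le T$. Taking expectations in (7) and summing over $n<t\le T$ yields

$$
\frac{c\,(T-n)}{T^\alpha}\le\frac{2+\psi}{\Delta}\,\mathcal R_T+K-1. \tag{8}
$$

Since $\alpha<1$, this proves $\mathcal R_T=\Omega(T^{1-\alpha})$. $\square$

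**Comparison with the original proof** The proof in [1] constructs a two-phase event on which $p_t$ falls below $1/(2T)$, and estimates its probability with Stirling's formula and the ballot theorem. The updates of SGB do not commute, so that proof must also identify the ordering of the rewards most favourable to arm 1. It does so by an exchange argument, and then controls this ordering by induction (Lemmas 7–10 and Corollary 2 there).

The updates fail to commute because of the factor $q_t$ in $e^{-Lr_tq_t}$. In Step 1, this factor costs at most $Lp_tq_t$ of drift, which the logarithmic term of $g$ repays. No ordering of rewards needs to be examined, and nothing is lost in the exponent.

**Dependence on $K$** The leading constant in Theorem 2 can be chosen to depend only on $\eta$ and $\Delta$. Indeed, $h\le2\eta$ gives $\psi\le e^{2\eta}$ and $\alpha\ge L/(2\eta)$. Hence $w:=(K-1)^\alpha$ tends to infinity with $K$, and so does $g(x_1)=w-\Delta^{-1}\log w-e^L$. For all but finitely many $K$, (8) therefore holds with $n=0$ and $c\ge1$.

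**Tightness of the exponent** The next statement, proved in Appendix A, shows that the short argument loses only a constant factor.

**Proposition 1** (Exact order). *Under the assumptions of Theorem 2, $\mathcal R_T\asymp T^{1-\lambda_\Delta/\eta}$.*

## 3 Conclusion

Both sides of the threshold of [1] follow from one-step estimates on the odds against the best arm. Below the threshold, the odds have negative drift, and one telescoping sum bounds the regret. Above it, a power $\alpha<1$ of the odds becomes a submartingale after a logarithmic correction and a truncation, which forces regret of order $T^{1-\alpha}$. The proofs rely on the one-dimensional recursion (2), so they do not address instances with several different sub-optimal arms.

## A Proof of Proposition 1

We keep the notation of Section 2.2. By Theorem 2, only the upper bound remains to be proved.

**Step 1: the odds rarely exceed $T$.** By Jensen's inequality and (6), $\mathbb E[e^{-Lrq}]\le1$ for every $q\in[0,1]$. Hence $(x_t^\alpha)$ is a supermartingale. Let $T\ge K$, and let $\tau$ be the first $t\le T$ with $x_t>T$, or $T+1$ if there is none. Optional stopping at this bounded time gives $\mathbb E[x_\tau^\alpha]\le(K-1)^\alpha\le K$. Since $x_\tau\le e^hT$, we obtain

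$$
\mathbb P(\tau\le T)\le KT^{-\alpha},\qquad \mathbb E[x_\tau]\le K(e^hT)^{1-\alpha}. \tag{9}
$$

**Step 2: the regret before $\tau$.** Let $m:=\mathbb E[e^{-hr}]=\mathbb E[(e^{-Lr})^{1/\alpha}]$. Strict convexity and (6) give $m>1$. The inequality $e^{-hr_tq_t}\ge e^{-hr_t}(1-hp_t)$ and the identity $p_tx_t=q_t$ show that

$$
\mathbb E_t[x_{t+1}]-x_t\ge(m-1)q_t-mh\,p_tq_t .
$$

By (3), the process $U_t:=x_t-\frac m\Delta\log x_t$ therefore has drift at least $(m-1)q_t$. Moreover, Jensen's inequality and (5) give

$$
-\mathbb E[\log x_\tau]\le\log\mathbb E[1/x_\tau]\le\log\big(1+(\psi+h\Delta)T\big).
$$

Summing the drift of $U_t$ over $t<\tau$ and using (9), we find

$$
(m-1)\,\mathbb E\Big[\sum_{t<\tau}q_t\Big]\le\mathbb E[U_\tau]-U_1=\mathcal O(T^{1-\alpha}).
$$

Finally, by (1) and (9),

$$
\frac{\mathcal R_T}\Delta\le\mathbb E\Big[\sum_{t<\tau}q_t\Big]+T\,\mathbb P(\tau\le T)=\mathcal O(T^{1-\alpha}).\qquad\square
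$$
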